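# Second Order Bounds for Dissimilar Batch Decompositions of Planar Random Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dataset of $n$ points is to be divided into as few batches as possible, with no point similar to $k$ or more other points of its own batch. For random data, Ganesan showed that the minimum number $\tau_k$ of batches has order $\Delta/k$, where $\Delta$ measures the number of points similar to a given one, and bounded its variance by $O(\Delta\log n/k^2)$. In this paper, we ask how far these estimates can be improved for uniform data in the plane. We prove that $k\tau_k$ exceeds $\frac{\sqrt3}{2}\Delta$ by at least a constant times $\sqrt{\Delta\log n}$. When $k\log^3\Delta\ll\log n\ll\Delta$, the excess is $(\kappa+o(1))\sqrt{2\Delta\log n}$ for a variational constant $\kappa>0$. The case $k=1$ gives the second term of the chromatic number of a dense random geometric graph. The lower bound rests on a weighted form of Thue's circle packing theorem that has no boundary error. We also exhibit datasets for which the variance of $\tau_k$ is at least of order $\Delta/(k^2\log n)$.

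**Key words:** Dissimilar Batch Decompositions; Random Geometric Graphs; Chromatic Number; Circle Packing; Non-concentration.

**AMS Subject Classification:** Primary: 60D05, 05C80, 05C15, 52C15.

## 1 Introduction

A training batch made of near-duplicates carries little information, so it is natural to keep similar data points in different batches. Ganesan [9] studied the least number $\tau_k$ of batches needed for a random dataset when each point may be similar to at most $k-1$ others in its batch. For uncorrupted data with similarity parameter $\Delta\gg\log n$, Theorem 1 of [9] gives $\tau_k=\Theta(\Delta/k)$ with high probability. It also gives $\operatorname{var}(\tau_k)=O(\Delta\log n/k^2)$ for $k$ up to a constant times $\log n$.

In this paper, we determine the second term of $\tau_k$ for uniform data in the plane. We show that
$$k\tau_k=\frac{\sqrt3}{2}\Delta+(\kappa+o(1))\sqrt{2\Delta\log n}\qquad\text{if }\ k\log^3\Delta\ll\log n\ll\Delta, \tag{1.1}$$
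where $\kappa>0$ is an absolute constant. A lower bound of the same order holds for every $k$, and also when $\Delta$ is a power of $n$.

Two remarks are in order.

*Remark 1*: If $k=1$ and there is only one categorical symbol, then $\tau_k$ is the chromatic number of the random geometric graph [20]. Its first order behaviour is completely described by McDiarmid and Müller [17], and Kang, Müller and Sereni [13] obtained first order results for improper colourings, which correspond to $k>1$. Müller [18] proved two-point concentration of the chromatic number for $\Delta=o(\log n)$. For $\Delta\gg\log n$, finer expansions are available for the maximum degree [18, 19]. To our knowledge, neither the order nor the sign of the second term of the chromatic number was known.

*Remark 2*: Counting points in a crowded region does not give the lower bound in (1.1). Measure length in units of the similarity radius. The classical bound on the number of mutually dissimilar points in a square of side $R$ is $2R^2/\sqrt3+O(R)$. Its boundary term costs order $\Delta/R$ batches, whereas choosing the most crowded square gains only order $\sqrt{\Delta\log n}/R$. We remove the boundary term altogether, by constructing integrable weights whose sum over a packing is maximized exactly by the triangular lattice.

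From (1.1) we deduce that, for a suitable number of categorical symbols, $\operatorname{var}(\tau_k)\ge c\Delta/(k^2\log n)$. Thus even for uniform data, the variance bound of [9] can be improved by at most a factor of order $\log^2n$.

Later work on batch decompositions treats data with anomalies [10] and deterministic datasets [11]. The closest work to ours is [17], from which we take the notion of a feasible weight and the use of shifted grids. Our upper bound samples batches independently in the boxes of shifted grids and applies the local lemma, as da Fonseca and Dutta [8] do in their approximation algorithm for colouring unit disk graphs. To reach the precision of (1.1), we then match the data to the sampled positions by a multiscale argument in the tradition of [1, 15]. Deducing non-concentration from the growth of the typical value follows an idea of Heckel [12].

Section 2 contains the packing inequality, the bounds on $\tau_k$ and the variance bound, in that order. Table 1 lists the recurring notation.

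**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $W_j=(X_j,Y_j)$ | data point, with continuous and categorical parts |
| $M$ | number of categorical symbols |
| $r_n$ | similarity radius |
| $\Delta$ | $nr_n^2/M$ |
| $Z_j,\ \Omega$ | rescaled data points and the region containing them |
| $a$ | $\sqrt3/2$, the area per point of the unit triangular lattice |
| $w(\varphi)$ | supremum of the sums of $\varphi$ over packings |
| $\kappa$ | the constant defined in (2.4) |
| $D$ | an absolute constant, which may change between occurrences |

## 2 Random Datasets in the Plane

Let $X_1,\dots,X_n$ be uniform in the unit square and let $Y_1,\dots,Y_n$ be uniform in a set of $M=M(n)\ge1$ symbols, all independent. For $i\neq j$, the data points $W_i=(X_i,Y_i)$ and $W_j=(X_j,Y_j)$ are *similar* if $Y_i=Y_j$ and $|X_i-X_j|<r_n$. This is the model of [9] in dimension two, with uniform distributions and no corruption. We put $\Delta:=nr_n^2/M$ and $a:=\sqrt3/2$. Logarithms are natural, and "with high probability" means with probability tending to one.

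*Remark 3*: We always use the following equivalent picture. Dilate the square by $1/r_n$ and give each symbol its own copy of it. Place the copies at mutual distance at least $1$, with integer lower left corners. The data become independent uniform points $Z_1,\dots,Z_n$ in a region $\Omega$ of area $n/\Delta$, and two points are similar exactly when their distance is less than $1$.

We begin with the weights that control the number of batches. A set is *$\rho$-separated* if its points are at mutual distance at least $\rho$, and a *packing* is a $1$-separated subset of $\mathbb R^2$. For a Borel function $\varphi\ge0$, let
$$w(\varphi):=\sup\Big\{\sum_{x\in P}\varphi(x):P\text{ is a packing}\Big\}.$$
Following [17], we call $\varphi$ *feasible* if $w(\varphi)\le1$. A feasible function is bounded by $1$.

Suppose $\varphi$ has sum at most $1$ over every $\rho$-separated set. Averaging over the translates of the triangular lattice of side $\rho$ gives $\int\varphi\le a\rho^2$. In particular,
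$$\int\varphi\le a\,w(\varphi). \tag{2.1}$$
If $\varphi'$ and $\varphi''$ are supported on sets at distance at least $1$, then
$$w(\varphi'+\varphi'')=w(\varphi')+w(\varphi''). \tag{2.2}$$
Moving some points of a $(1+|v|)$-separated set by the vector $v$ produces a packing. So for feasible $\varphi$ we have $\int\max(\varphi,\varphi(\cdot+v))\le a(1+|v|)^2$, that is,
$$\|\varphi(\cdot+v)-\varphi\|_1\le2\Big(a(1+|v|)^2-\int\varphi\Big). \tag{2.3}$$
For $\delta\ge0$ define
$$\kappa(\delta):=\sup\Big\{\|\varphi\|_2:\varphi\text{ feasible},\ \int\varphi\ge a-\delta\Big\},\qquad\kappa:=\kappa(0). \tag{2.4}$$
We have $\kappa(\delta)\le\sqrt a$. It is not obvious that any feasible function has integral exactly $a$. The following Lemma shows that many do.

**Lemma 1.** *(a) There is an absolute constant $\epsilon_0>0$ with the following property. Let $\varphi:\mathbb R^2\to(0,\infty)$ be smooth and integrable, and suppose that*
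$$|\partial_{u_1}\cdots\partial_{u_m}\varphi(x)|\le\epsilon_0^m\varphi(x) \tag{2.5}$$
*for all $x$, all $m\ge1$ and all unit vectors $u_1,\dots,u_m$. Then every packing $P$ satisfies*
$$\sum_{x\in P}\varphi(x)\le\frac{2}{\sqrt3}\int\varphi,$$
*with equality if and only if $P$ is congruent to the unit triangular lattice.*

*(b) For every $N$ there is a feasible $\varphi$ with $\int\varphi=a$ and $\varphi(x)=O(|x|^{-N})$. In particular $\kappa>0$. Moreover, $\kappa(\delta)\to\kappa$ as $\delta\downarrow0$.*

*Remark 4*: No feasible $\varphi$ with integral $a$ has bounded support. Such a function sums to $1$ over almost every translate of every rotated unit triangular lattice. Its Fourier transform therefore vanishes on each circle about the origin through a nonzero dual lattice point. There are $T^{2-o(1)}$ such circles of radius at most $T$, whereas a nonzero entire function of exponential type has $O(T)$ zeros in $[-T,T]$. This argument comes from the Steinhaus tiling problem [3, 14] and is not used below.

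We need four standard probabilistic estimates.

**Lemma 2.** *(i) If $U_j$ are independent and centred, with $|U_j|\le b$ and total variance at most $v$, then for $y>0$,*
$$\mathbb P\Big(\sum_jU_j\ge y\Big)\le\exp\Big(-\frac{y^2}{2v+2by/3}\Big).$$

*(ii) Let $Z_1,\dots,Z_n$ be i.i.d. Let $\mathcal G$ be a countable family of functions with $|g|\le1$, $\mathbb Eg(Z_1)=0$ and $n\mathbb Eg(Z_1)^2\le v$. Then $\Xi:=\sup_{g\in\mathcal G}\sum_jg(Z_j)$ satisfies, for $x>0$,*
$$\mathbb P\Big(\Xi\ge\mathbb E\Xi+\sqrt{2x(v+2\mathbb E\Xi)}+x/3\Big)\le e^{-x}.$$

*(iii) Let $\sigma>0$. If $(\log n)^{-1}\log\mathbb Ee^{sU_n\log n}\to\sigma^2s^2/2$ for every real $s$, then $\mathbb P(U_n>y)=n^{-y^2/(2\sigma^2)+o(1)}$ for every $y>0$.*

*(iv) Suppose each of finitely many events has probability at most $p$ and is independent of the family of all but at most $q$ of the others. If $ep(q+1)\le1$, then with positive probability none of them occurs.*

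These are Bernstein's inequality [4], Bousquet's inequality [5], a case of the Gärtner–Ellis theorem [7] and the Lovász Local Lemma [2].

*Proof of Lemma 1(a)*: We use the Delaunay triangulation, as in the proof of Thue's theorem in [6]. We show that the error caused by the weight is a sum of cancelling edge terms, plus a remainder that is dominated by the excess area of the triangles.

**Step 1: long edges force excess area.** We may enlarge $P$ to a maximal packing, so that every point of the plane is at distance less than $1$ from $P$. Take a Delaunay triangulation of $P$. The open circumdiscs contain no point of $P$, so their radii are less than $1$. Hence all sides have length in $[1,2]$ and, by the sine rule, all angles lie in $[30^\circ,120^\circ]$. The largest angle of a triangle $T$ has sine at least $a$, so
$$\operatorname{ex}(T):=|T|-a/2\ge0,$$
where $|T|$ is the area. We claim that each edge of length $\ell$ belongs to a triangle $T$ with
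$$\operatorname{ex}(T)\ge(\ell-1)/10. \tag{2.6}$$

The two angles opposite the edge sum to at most $180^\circ$. Choose $T$ so that its opposite angle $\gamma$ is at most $90^\circ$. If $\gamma<60^\circ$, the edge is a side of the largest angle of $T$, and so $|T|\ge a\ell/2$.

Otherwise, let $b,c\ge1$ be the other two sides and put $s:=2\sin(\gamma/2)\in[1,\sqrt2]$. Since $|b-c|\le bc-1$, we have $\ell^2=(b-c)^2+bcs^2\le(bcs)^2$. Also
$$\frac{\sin^2\gamma}{a^2}=\frac{s^2(4-s^2)}3\ge1+\frac{s^2-1}3\ge s^{2/3}.$$
Therefore $|T|\ge\frac a2bcs^{1/3}\ge\frac a2\ell^{1/3}\ge\frac a2\big(1+\frac{\ell-1}4\big)$. In both cases (2.6) follows.

**Step 2: an Euler–Maclaurin identity for equilateral triangles.** Let $T_0$ be the unit equilateral triangle centred at the origin with outer normals $\nu_i=O^{i-1}(1,0)$, $i=1,2,3$, where $O$ is rotation by $120^\circ$. Its edge midpoints are $m_i=\nu_i/(2\sqrt3)$ and its vertices are $-2m_i$. For $z\in\mathbb C^2$ put $z_i:=z\cdot m_i$ and
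$$G(z):=\frac a6\sum_{i=1}^3e^{-2z_i}-\int_{T_0}e^{z\cdot x}\,dx .$$
Then $G(0)=0$ and $G(Oz)=G(z)$. Let $G_+$ and $G_-$ be the even and odd parts of $G$ under $z\mapsto-z$.

The functions $\omega_j:=\tanh z_j-\tanh z_3$, $j=1,2$, are odd and have independent linear parts. They are thus holomorphic coordinates near $0$, in which $z\mapsto-z$ becomes $\omega\mapsto-\omega$. The left side below is even and vanishes at $0$, so its power series in $\omega$ can be split as
$$G_+-\tfrac13G_-\sum_i\tanh z_i=\omega_1H_1+\omega_2H_2,$$
with $H_1,H_2$ odd and holomorphic near $0$. Put $H_3:=-H_1-H_2$ and $\Phi_i:=(H_i+G_-/3)/\cosh z_i$. Each $\Phi_i$ is odd, and
$$\sum_i\Phi_i(z)e^{z_i}=\sum_i\big(H_i+\tfrac13G_-\big)(1+\tanh z_i)=G(z).$$
Average this identity over $z$, $Oz$ and $O^2z$, and set $\Phi(z):=\frac13\sum_{l=0}^2\Phi_{1+l}(O^lz)$. Writing $\nu^\perp$ for $\nu$ rotated anticlockwise by $90^\circ$, we get
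$$G(z)=\sum_{i=1}^3\Phi(z\cdot\nu_i,\ z\cdot\nu_i^\perp)\,e^{z\cdot m_i}. \tag{2.7}$$
Here $\Phi(\zeta_1,\zeta_2)=\sum_{p+q\text{ odd}}c_{pq}\zeta_1^p\zeta_2^q$ with $|c_{pq}|\le D^{p+q}$. Taking real parts, we may assume that the $c_{pq}$ are real.

For a unit vector $\nu$ define
$$F(x,\nu):=\sum_{p+q\text{ odd}}c_{pq}\,\partial_\nu^p\partial_{\nu^\perp}^q\varphi(x).$$
For small $\epsilon_0$, condition (2.5) shows that this series converges and can be differentiated termwise. It also shows that $F$, and its first derivatives in $x$ and in the angle of $\nu$, are bounded by $D\epsilon_0\varphi(x)$. Since $p+q$ is odd,
$$F(x,-\nu)=-F(x,\nu). \tag{2.8}$$

Expand (2.7) in powers of $z$ and replace each monomial $z^\alpha$ by $\partial^\alpha\varphi(0)$. By (2.5) all the resulting series converge absolutely. By Taylor's theorem, $z^\alpha e^{z\cdot x}$ is replaced by $\partial^\alpha\varphi(x)$. Hence
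$$\frac a6\sum_i\varphi(-2m_i)-\int_{T_0}\varphi=\sum_iF(m_i,\nu_i). \tag{2.9}$$
Both (2.5) and the definition of $F$ are unaffected by translating or rotating the coordinates. So the corresponding identity holds for every unit equilateral triangle.

**Step 3: summing over the triangulation.** Consider a triangle $T$ with vertices $v_i$, angles $\theta_i$ (in radians), side lengths $\ell_i$, edge midpoints $m_i$ and outer normals $\nu_i$. Let $\bar\varphi_T$ be the mean of $\varphi$ over $T$, and put
$$\Gamma(T):=\frac a{2\pi}\sum_i\theta_i\big(\varphi(v_i)-\bar\varphi_T\big)-\sum_iF(m_i,\nu_i).$$
By (2.9), $\Gamma$ vanishes on unit equilateral triangles.

The side length triples of our Delaunay triangles lie in a fixed compact convex set of nondegenerate triples containing $(1,1,1)$. Deform $T$ by moving its side lengths linearly to $(1,1,1)$ in unit time, keeping one vertex and the direction of one side at that vertex fixed. The vertices, angles and normals move with speed at most $D\sum_i(\ell_i-1)$.

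Since $|\nabla\log\varphi|\le\epsilon_0$, the values of $\varphi$ within distance $2$ of the fixed vertex are comparable to $\bar\varphi_T$. In this disc, the gradient and the oscillation of $\varphi$, and the first derivatives of $F$, are at most $D\epsilon_0\bar\varphi_T$. Differentiating $\Gamma$ along the deformation therefore gives
$$|\Gamma(T)|\le D\epsilon_0\,\bar\varphi_T\sum_i(\ell_i-1).$$
Adjacent triangles have comparable means, and each triangle is used in (2.6) by at most three edges. For small enough $\epsilon_0$ we conclude that
$$\sum_T|\Gamma(T)|\le\tfrac12\sum_T\operatorname{ex}(T)\,\bar\varphi_T. \tag{2.10}$$

Now sum $\Gamma(T)$ over the triangulation. All sums converge absolutely, because $\sum_T\bar\varphi_T\le\frac2a\int\varphi$. The edge terms cancel by (2.8), and the angles at each vertex add up to $2\pi$. Thus
$$\sum_T\Gamma(T)=a\sum_{x\in P}\varphi(x)-\int\varphi+\sum_T\operatorname{ex}(T)\bar\varphi_T .$$
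Together with (2.10), this yields
$$a\sum_{x\in P}\varphi(x)\le\int\varphi-\tfrac12\sum_T\operatorname{ex}(T)\bar\varphi_T\le\int\varphi .$$
Equality holds exactly when the original packing is maximal and every $\operatorname{ex}(T)$ vanishes. By (2.6), this means that all triangles are unit equilateral. ∎

*Proof of Lemma 1(b)*: Let
$$g(t):=\frac{t-\sin t}{t^3}=\frac14\int_{-1}^1(1-|s|)^2e^{ist}\,ds .$$
The first formula shows that $g(t)\ge1/(D(1+t^2))$. Differentiating the second and integrating by parts twice gives $|g^{(m)}(t)|\le D(m+1)^2/(1+t^2)$. Hence $|g^{(m)}|\le D^mg$ for all $m\ge1$.

By the Leibniz rule, $\big(g(\eta x_1)g(\eta x_2)\big)^N$ satisfies (2.5) for every positive integer $N$, provided $2ND\eta\le\epsilon_0$. Normalized to have integral $a$, this function is feasible by part (a) and has the required decay. In particular $\kappa>0$.

For the continuity statement we use concentration-compactness [16]. Let $\kappa_*:=\lim_{\delta\downarrow0}\kappa(\delta)\ge\kappa$, and choose feasible $\varphi_m$ with $\int\varphi_m\to a$ and $\|\varphi_m\|_2\to\kappa_*$. For $0<\eta\le1$, let $\varphi_m^\eta(x)$ be the mean of $\varphi_m$ over the disc of radius $\eta$ about $x$. By (2.3),
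$$\limsup_m\|\varphi_m-\varphi_m^\eta\|_1\le6\eta .$$
For fixed $\eta$, the functions $\varphi_m^\eta$ are uniformly bounded and uniformly Lipschitz. It follows that any sequence of translates of the $\varphi_m$ is precompact in $L^1_{\rm loc}$. Moreover,
$$\|\varphi_m\|_2^2\le a\sup\varphi_m^\eta+\|\varphi_m-\varphi_m^\eta\|_1,$$
so for $\eta=\kappa_*^2/12$ the numbers $\sup\varphi_m^\eta$ are eventually bounded away from zero.

After translating and passing to a subsequence, $\varphi_m$ therefore converges almost everywhere and in $L^1_{\rm loc}$ to $\varphi:=\liminf\varphi_m$, and $\int\varphi>0$. By Fatou's lemma $\varphi$ is feasible. Write $\int\varphi=\lambda a$ with $0<\lambda\le1$.

Suppose $\lambda<1$. Choose $\rho_m\to\infty$ so slowly that $\int_{|x|<\rho_m+1}|\varphi_m-\varphi|\to0$. Let $\varphi_m'$ and $\varphi_m''$ be the restrictions of $\varphi_m$ to $|x|\le\rho_m$ and to $|x|\ge\rho_m+1$. Their integrals tend to $\lambda a$ and $(1-\lambda)a$. By (2.1) and (2.2), $w(\varphi_m')\to\lambda$ and $w(\varphi_m'')\to1-\lambda$. So $\varphi_m'/w(\varphi_m')$ and $\varphi_m''/w(\varphi_m'')$ are feasible, with integrals tending to $a$. This gives
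$$\kappa_*^2=\lim_m\big(\|\varphi_m'\|_2^2+\|\varphi_m''\|_2^2\big)\le\big(\lambda^2+(1-\lambda)^2\big)\kappa_*^2,$$
which is impossible.

Hence $\lambda=1$. Then $\varphi_m\to\varphi$ in $L^1$, and also in $L^2$ by boundedness. Thus $\kappa_*=\|\varphi\|_2\le\kappa$. ∎

We now turn to batch decompositions.

**Definition 1** ([9]). A partition of the dataset into batches is *$k$-good* if each point is similar to at most $k-1$ other points of its batch. The minimum number of batches in a $k$-good partition is denoted by $\tau_k$.

**Theorem 1.** *Suppose that $\Delta/\log n\to\infty$ and that $r_n\le n^{-\beta}$ for a constant $\beta>0$.*

*(a) There is a constant $c=c(\beta)>0$ such that, with high probability,*
$$k\tau_k\ge\frac{\sqrt3}2\Delta+c\sqrt{\Delta\log n}\qquad\text{for all }k\ge1 .$$
*If $\Delta=n^{o(1)}$, this holds for every constant $c<\sqrt2\,\kappa$.*

*(b) If $k=k(n)$ satisfies $k\log^3\Delta=o(\Delta)$, then for every constant $\eta>0$, with high probability,*
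$$k\tau_k\le\frac{\sqrt3}2\Delta+(\kappa+\eta)\sqrt{2\Delta\log n}+D\sqrt{k\Delta\log^3\Delta}.$$

*Consequently, if $k\log^3\Delta=o(\log n)$, then*
$$\frac{k\tau_k-\frac{\sqrt3}2\Delta}{\sqrt{2\Delta\log n}}\longrightarrow\kappa\quad\text{in probability.} \tag{2.11}$$

The last assertion follows from (a) and (b), since its hypothesis forces $\Delta=n^{o(1)}$. We do not know the numerical value of $\kappa$.

*Example*: Let $M=1$ and $nr_n^2=(\log n)^\gamma$ with $\gamma>1$. For $k=o(\log n/(\log\log n)^3)$, and in particular for the chromatic number, (2.11) reads
$$k\tau_k=\tfrac{\sqrt3}2(\log n)^\gamma+(\sqrt2\,\kappa+o(1))(\log n)^{(\gamma+1)/2}.$$
If instead $\Delta$ is a power of $n$, as in the example of [9], and $k$ is fixed, then the second term lies between constant multiples of $\sqrt{\Delta\log n}$ and $\sqrt{\Delta\log^3n}$. In that range we leave the power of the logarithm open.

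*Proof of Theorem 1(a)*: A graph of maximum degree at most $k-1$ is $k$-colourable, so each batch of a $k$-good partition is a union of $k$ packings. Hence
$$k\tau_k\ge\sum_j\varphi(Z_j)\qquad\text{for every feasible }\varphi\text{ and every }k. \tag{2.12}$$

Put $\epsilon:=\sqrt{\log n/\Delta}\to0$. Suppose that we have feasible functions $\varphi_n$, supported in discs of radius $R_n$, such that
$$\int\varphi_n=a-o(\epsilon)\quad\text{and}\quad\|\varphi_n\|_2\to\sigma>0. \tag{2.13}$$
Suppose also that $\Omega$ contains at least $n^{\gamma-o(1)}$ disjoint discs of radius $R_n$, where $\gamma>0$. We show that the bound in (a) then holds for every $c<\sigma\sqrt{2\gamma}$.

Extend $(Z_j)$ to an infinite i.i.d. sequence, and keep an initial segment whose length is an independent Poisson variable with mean $n':=n-\sqrt n(\log n)^{1/4}$. This is a Poisson process on $\Omega$ of intensity $\Delta':=\Delta n'/n$, and with high probability it is contained in the dataset. Since $\Delta\le n$, we have $\Delta-\Delta'=o(\sqrt{\Delta\log n})$.

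Place a translate of $\varphi_n$ in each of the disjoint discs and sum it over the Poisson process. The sums are independent copies of a variable $S_n$ with mean $a\Delta-o(\sqrt{\Delta\log n})$. For $U_n:=(S_n-\mathbb ES_n)/\sqrt{\Delta\log n}$ and real $s$,
$$\frac{\log\mathbb Ee^{sU_n\log n}}{\log n}=\frac{\Delta'}{\log n}\int\big(e^{s\epsilon\varphi_n}-1-s\epsilon\varphi_n\big)\longrightarrow\frac{\sigma^2s^2}2 .$$
Take $y>0$ with $c<y<\sigma\sqrt{2\gamma}$. By Lemma 2(iii) and independence, with high probability some copy has $U_n>y$. Now (2.12) gives the required bound.

It remains to construct $\varphi_n$. For general $\Delta$, take $\varphi$ from Lemma 1(b) with $N\ge2+2/\beta$, and restrict it to the disc of radius $R_n=n^{\beta/2}$ about the origin. The integral decreases by $O(1/n)=o(\epsilon)$. Thus (2.13) holds, and we may take $\gamma=\beta$.

If $\Delta=n^{o(1)}$, start with any feasible $\varphi$ of integral $a$. By the pigeonhole principle, there is an integer $\rho\in[\sqrt\Delta,2\sqrt\Delta]$ with $\int_{\rho<|x|<\rho+1}\varphi\le2/\sqrt\Delta$. Let $\varphi'$ and $\varphi''$ be the restrictions of $\varphi$ to $|x|\le\rho$ and to $|x|\ge\rho+1$. By (2.1) and (2.2),
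$$\int\varphi'\ge a-\frac2{\sqrt\Delta}-a\,w(\varphi'')\ge a\,w(\varphi')-\frac2{\sqrt\Delta}.$$
Also $w(\varphi')\to1$, because $\int\varphi'\to a$. So $\varphi_n:=\varphi'/w(\varphi')$ satisfies (2.13) with $\sigma=\|\varphi\|_2$.

Here $R_n=2\sqrt\Delta=o(1/r_n)$, so $\Omega$ contains order $n/\Delta^2=n^{1-o(1)}$ disjoint discs of radius $R_n$. We take $\gamma=1$ and choose $\varphi$ with $\|\varphi\|_2$ close to $\kappa$. ∎

*Proof of Theorem 1(b)*: We discretize the data, solve a fractional version of the problem in large boxes, and round the solution. Throughout, $n$ is large.

Let $K\ge160$ be a large absolute constant, and choose $h=2^{-J}$ with $J$ an integer and
$$K\sqrt{k\log^3\Delta/\Delta}\le h<2K\sqrt{k\log^3\Delta/\Delta}. \tag{2.14}$$
Then $h\to0$, $h^{-2}\le\Delta$ and $J\le\log\Delta$. *Cells* and *unit squares* are the half-open squares of the grids $h\mathbb Z^2$ and $\mathbb Z^2$. A *cell function* is a function of bounded support that is constant on each cell.

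Cell functions have an orthonormal Haar basis $\mathcal H$. It consists of the indicators of the unit squares, together with three functions for each dyadic square of side $s\in\{1,\frac12,\dots,2h\}$. Each of these three takes the values $\pm1/s$ on its square, and changes sign under a translation by $s/2$ in a coordinate direction that carries one half of the square to the other. A unit square supports $h^{-2}$ basis functions.

For a cell function $u$, put $V(u):=h^{-1}\sum_{i=1}^2\|u(\cdot+he_i)-u\|_1$, where $e_1,e_2$ are the coordinate vectors. For a given side $s$ and a given one of the three types, the absolute values of the Haar coefficients of $u$ sum to at most $s^{-1}\max_i\|u(\cdot+se_i/2)-u\|_1\le V(u)/2$. Therefore
$$\sum_{\psi\in\mathcal H}|\langle u,\psi\rangle|\le\|u\|_1+2JV(u). \tag{2.15}$$

**Step 1: atypical cells.** Let $N_C$ be the number of data points in the cell $C$. Put $\xi_C:=N_C-\mathbb EN_C$ and $\lambda:=\Delta h^2$, so that $\mathbb EN_C\le\lambda$. Call $C$ *atypical* if $|\xi_C|>\lambda/2$, and *typical* otherwise. Define
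$$b_C:=\begin{cases}\lambda+\xi_C,&C\text{ typical},\\ \lambda,&C\text{ atypical}.\end{cases}$$
Every cell of the plane has $\lambda/2\le b_C\le3\lambda/2$. Typical cells have $N_C\le b_C$, and atypical cells have $N_C\le3|\xi_C|$.

We claim that with high probability every unit square $U$ satisfies
$$\sum_{C\subset U,\ C\text{ atypical}}|\xi_C|\le24\log n. \tag{2.16}$$
If this fails for $U$, then for some $j\ge1$ cells of $U$ and some choice of signs,
$$\sum\pm\xi_C\ge y:=\max(24\log n,\ j\lambda/2).$$
For fixed cells and signs, Lemma 2(i) with $b=2$ and $v=j\lambda\le2y$ bounds the probability of this by $e^{-y/6}\le n^{-2}e^{-j\lambda/24}$. There are at most $(2\Delta)^j$ choices, and $\lambda\ge\log^3\Delta$. So (2.16) fails for $U$ with probability at most $n^{-2}$. At most $4n/\Delta$ unit squares meet $\Omega$, and the claim follows.

**Step 2: the fractional problem.** Let $R:=2\lceil\Delta\rceil$. A *box* is a half-open square of side $R-2$ with integer corners. A set of cells is *spread* if their centres are $(1+4h)$-separated. For a box $Q$, let $\mathcal U(Q)$ be the set of nonnegative cell functions $u$ supported in $Q$ such that $\sum_{C\in S}u(C)\le1$ for every spread set $S$.

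We show that with high probability, for all boxes $Q$ and all $u\in\mathcal U(Q)$,
$$\sum_Cu(C)b_C\le B:=a\Delta+\Big(\kappa+\frac\eta2\Big)\sqrt{2\Delta\log n}+Dh\Delta. \tag{2.17}$$

Write $\xi(u):=\sum_Cu(C)\xi_C=\sum_j\big(u(Z_j)-\mathbb Eu(Z_j)\big)$. Splitting the unit squares into nine residue classes modulo $3$ shows that $\sum_U\max_Uu\le9$. Thus (2.16) gives
$$\sum_Cu(C)b_C\le\Delta\int u+\xi(u)+216\log n. \tag{2.18}$$

Put $\rho:=1+6h$. The cells containing the points of a $\rho$-separated set are distinct and form a spread set, so $\varphi(x):=u(\rho x)$ is feasible. Let $d(u):=a-\int\varphi\in[0,a]$. For $\delta\in\{h,2h,4h,\dots,1\}$, let $\mathcal U_\delta(Q)$ consist of those $u$ with $\delta\le d(u)+h<2\delta$. These classes cover $\mathcal U(Q)$. By (2.3), (2.4) and (2.15), every $u\in\mathcal U_\delta(Q)$ satisfies
$$\int u\le a-\delta+Dh,\qquad\|u\|_2\le\rho\,\kappa(2\delta),\qquad\sum_\psi|\langle u,\psi\rangle|\le\frac{DJ\delta}h. \tag{2.19}$$

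A box supports at most $R^2\Delta$ basis functions $\psi$. Each $\xi(\psi)$ has variance at most $\Delta$, and its summands are bounded by $1/h\le\sqrt{\Delta/\log\Delta}$. Lemma 2(i) and the union bound give $\mathbb E\max_\psi|\xi(\psi)|\le D\sqrt{\Delta\log\Delta}$, where the maximum is over these functions. For a nonempty class put $\Xi:=\sup_{u\in\mathcal U_\delta(Q)}\xi(u)$. Then
$$\mathbb E\Xi\le\frac{DJ\delta}h\sqrt{\Delta\log\Delta}\le\frac{\delta\Delta}2,$$
provided the constant $K$ in (2.14) is large enough.

Apply Lemma 2(ii) to the functions $u-\mathbb Eu(Z_1)$, with $u$ in a countable dense subset of the class. We take $v=\Delta\rho^2\kappa(2\delta)^2$ and $x:=\log n+2\log\Delta\le3\log n$. The number of pairs $(Q,\delta)$ with $Q$ meeting $\Omega$ is $O(n\Delta\log\Delta)=o(e^x)$, and $\xi(u)=0$ for all other boxes. Hence with high probability, for all $Q$, all $\delta$ and all $u\in\mathcal U_\delta(Q)$,
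$$\Delta\int u+\xi(u)\le a\Delta+Dh\Delta-\frac{\delta\Delta}2+\sqrt{2x\Delta\big(\rho^2\kappa(2\delta)^2+\delta\big)}+\frac x3 .$$

If $\delta\ge(\log n/\Delta)^{1/4}$, the square root is $O(\sqrt{\Delta\log n})=o(\delta\Delta)$ and is absorbed by the negative term. For smaller $\delta$, Lemma 1(b) gives $\rho^2\kappa(2\delta)^2+\delta\le\kappa^2+o(1)$ uniformly. The square root is then at most $(\kappa+o(1))\sqrt{2\Delta\log n}+Dh\Delta$. Since $\log n=o(\sqrt{\Delta\log n})$, (2.18) now yields (2.17).

**Step 3: sampling the batch positions.** Fix a dataset satisfying (2.16) and (2.17). From now on, probabilities refer to the sampling described below.

Subsets of spread sets are spread. So (2.17) and the separating hyperplane theorem show that $(b_C/B)_{C\subset Q}$ is a convex combination of indicator vectors of spread sets. In other words, each box $Q$ carries a random spread set that contains each cell $C\subset Q$ with probability exactly $b_C/B$.

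Let $t:=\lceil(1+h)B/k\rceil+2$. Then $kt\sim B\sim a\Delta$, and in particular $2t\le R$. For each $1\le i\le t$, delete from the plane the points having a coordinate in $[2i-2,2i)+R\mathbb Z$. What remains is a union of boxes at mutual distance at least $2$. Sample the random spread set in each of them, independently over all boxes and all $i$. Let $S_i$ be the union of the samples with index $i$. Each $S_i$ is spread.

Put $\mu_C:=k\,\#\{i:C\in S_i\}$. A cell is deleted for at most two values of $i$, so
$$(1+h)b_C\le\mathbb E\mu_C\le2\lambda. \tag{2.20}$$

Let $\psi\in\mathcal H$ be supported on a square of side $s$, and write $\mu(\psi):=\sum_C\psi(C)\mu_C$. This is a sum of $t$ independent terms, one for each $S_i$. The square contains at most four cells of any $S_i$. Hence the centred terms are bounded by $8k/s\le4k/h$, and by (2.20) the total variance is at most $(4k/s^2)\cdot2\Delta s^2=8k\Delta$. With $\theta:=10\sqrt{k\Delta\log\Delta}$, Lemma 2(i) shows that
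$$|\mu(\psi)-\mathbb E\mu(\psi)|\le\theta \tag{2.21}$$
fails with probability at most $2\Delta^{-5}$.

For each unit square $U$ within distance $1$ of $\Omega$, consider the event that (2.21) fails for some $\psi$ supported in $U$. It has probability at most $2\Delta^{-4}$. It is determined by the samples in the boxes containing $U$, so it is independent of the family of all but at most $4R^2$ of the other events. By Lemma 2(iv), we can fix $S_1,\dots,S_t$ so that none of these events occurs.

**Step 4: assigning the data.** Give each pair $(i,C)$ with $C\in S_i$ exactly $k$ slots, so that the cell $C$ holds $\mu_C$ slots. We claim that the data points in typical cells can be assigned to distinct slots, each in its own cell or in a cell sharing a side with it.

We verify Hall's condition. Given a set of such points, let $A$ be the union of their cells, and let $A^+$ consist of $A$ and all cells sharing a side with a cell of $A$. Write $b(\cdot)$ and $\mu(\cdot)$ for sums over the cells of a set. There are at most $b(A)$ points in the set, and $\mu(A^+)$ slots are available to them.

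Every boundary edge of $A^+$ belongs to a cell of $A^+\setminus A$, so $V(\mathbf 1_{A^+})\le4|A^+\setminus A|/h$. By (2.15), (2.20), (2.21) and $b_C\ge\Delta h^2/2$,
$$\begin{aligned}\mu(A^+)&\ge(1+h)\,b(A^+)-\theta\Big(|A^+|+\frac{8J}h|A^+\setminus A|\Big)\\&\ge b(A)+\Big(\frac{h\Delta}2-\theta\Big)|A^+|+\Big(\frac\Delta2-\frac{8J\theta}h\Big)|A^+\setminus A|\ \ge\ b(A).\end{aligned}$$
The last step uses $h\Delta\ge16J\theta$, which holds because $K\ge160$. This proves the claim.

Let batch $i$ consist of the points assigned to slots with index $i$. Each point lies within $2h$ of the centre of the cell holding its slot. Since $S_i$ is spread, points of batch $i$ assigned to different cells are not similar. So each point is similar to at most $k-1$ others in its batch.

By (2.16), at most $72\log n$ points remain in each unit square. Split them into groups of size at most $k$. Distinct unit squares in the same residue class modulo $2$ are at distance at least $1$, so $4\lceil72\log n/k\rceil$ further batches suffice. Altogether
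$$k\tau_k\le(1+h)B+7k+288\log n .$$
Since $B\le\Delta$ and $k\le h\Delta$, the bound in (b) follows from (2.14) and the definition of $B$ in (2.17). ∎

Our last result concerns the fluctuations of $\tau_k$. The second term in (2.11) grows with the number of symbols even when the amount of data per symbol is fixed. A maximum of independent copies can grow in this way only if it fluctuates.

**Theorem 2.** *Let $r=r(m)$ and $k=k(m)\geq 1$ be such that $\Delta:=mr^2$ satisfies*
$$k\log^3\Delta=o(\log m)\quad\text{and}\quad k^2\log m=o(\Delta)\qquad\text{as }m\to\infty. \tag{2.22}$$
*For every large $m$ there is an integer $1\le M\le m$ with the following property. For the dataset with $M$ symbols, $n=mM$ points and similarity radius $r$, every interval of length*
$$\ell_n:=\frac\kappa{3k}\sqrt{\frac\Delta{\log n}}$$
*contains $\tau_k$ with probability less than $3/4$. In particular,*
$$\operatorname{var}(\tau_k)\ge\frac{\kappa^2}{144}\cdot\frac\Delta{k^2\log n}.$$

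These datasets satisfy the hypotheses of Theorem 1(b) of [9], whose upper bound is larger by a factor of order $\log^2n$. The proof does not identify $M$, and we do not claim the conclusion for $M=1$.

*Example (contd)*: Take $k=1$ and $\Delta=(\log m)^\gamma$ with $\gamma>1$. For a suitable number of symbols, the chromatic number of the similarity graph fluctuates by at least order $(\log n)^{(\gamma-1)/2}$. More generally, the fluctuations are unbounded however slowly $\Delta/\log n$ tends to infinity. This contrasts with the two-point concentration of [18] for random geometric graphs with $\Delta=o(\log n)$.

*Proof of Theorem 2*: By (2.22), $\Delta=m^{o(1)}$ and $r=m^{-1/2+o(1)}$. For $1\le M\le m$ we have $m\le n\le m^2$. So the hypotheses of (2.11) hold with $\beta=1/5$, and the value of $\Delta$ does not depend on $M$.

Let $\tau(M)$ denote $\tau_k$ for the first $n=mM$ points of an infinite i.i.d. sequence of data points with $M$ symbols. Let $\tau^*(M)$ denote $\tau_k$ for the first $N$ points, where $N$ is an independent Poisson variable with mean $n$. We claim that, uniformly in $M\le m$,
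$$\mathbb P\big(|\tau(M)-\tau^*(M)|\le2\big)\longrightarrow1. \tag{2.23}$$

Indeed, $|N-n|\le n^{3/5}$ with high probability. Consider the points whose indices are within $n^{3/5}$ of $n$. The expected number of them that are similar to two others among them is $O\big(n^{9/5}(\Delta/n)^2\big)=o(1)$. With high probability these points can therefore be placed in two batches containing no similar pair. Deleting points never increases $\tau_k$, so (2.23) follows.

Points with different symbols are never similar, and in the Poisson model the symbol classes are independent. Thus $\tau^*(M)$ is the maximum of $M$ independent copies of $\tau^*(1)$. Let $\Psi$ be the distribution function of $\tau^*(1)$, let $I:=\lfloor\log_2m\rfloor$, and define the medians
$$q_j:=\min\big\{q\in\mathbb Z:\Psi(q)^{2^j}\ge\tfrac12\big\},\qquad0\le j\le I .$$
Applying (2.11) and (2.23) with $M=1$ and with $M=2^I$ gives
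$$kq_0=a\Delta+(\kappa+o(1))\sqrt{2\Delta\log m},\qquad kq_I=a\Delta+(\kappa+o(1))\sqrt{4\Delta\log m}.$$
Since $(2-\sqrt2)\log2>2/5$, for large $m$ there is $j<I$ with
$$q_{j+1}-q_j\ge\frac{q_I-q_0}I\ge\frac{2\kappa}{5k}\sqrt{\frac\Delta{\log m}}. \tag{2.24}$$

Take $M=2^j$. By the definition of the medians,
$$\mathbb P\big(\tau^*(M)\le q_j\big)\ge\frac12,\qquad\mathbb P\big(\tau^*(M)\ge q_{j+1}\big)=1-\Psi(q_{j+1}-1)^{2^j}>1-\frac1{\sqrt2}.$$
By (2.23), for large $m$ each of the events $\{\tau(M)\le q_j+2\}$ and $\{\tau(M)\ge q_{j+1}-2\}$ has probability greater than $1/4$.

The right side of (2.24) tends to infinity by (2.22), so $q_{j+1}-q_j-4>\ell_n$ for large $m$. Any interval of length $\ell_n$ therefore misses one of these two ranges, which proves the first assertion. Applying it to the interval centred at $\mathbb E\tau_k$ gives $\operatorname{var}(\tau_k)\ge\ell_n^2/16$, as required. ∎
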